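# Optimal Tracking of the Federated Natural Policy Gradient via Deflated BFGS Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated natural policy gradient (NPG) methods such as FedNPG-ADMM upload $\mathcal O(d)$ numbers per policy update, where $d$ is the number of parameters. They rely on the natural gradient moving slowly enough to be followed. We determine how fast it may move when the server obtains one Fisher–vector product per update. Suppose that the Fisher matrix has condition number at most $\kappa$ and changes by a factor of at most $e^{\pm\Delta}$ per update. We show that the minimax tracking error is $\min\{1,\Delta\sqrt\kappa,\Delta e^{\Delta d}\}$ up to logarithmic factors, unless the matrix is nearly static or well conditioned. With no bound on $\kappa$, the error jumps from $0$ to $1$ at $\Delta=(1+o(1))\ln d/d$. The upper bound comes from a randomized BFGS method that shrinks its estimate before each update. It maintains a preconditioner with condition number $e^{(2+o(1))\Delta d}$, and the constant $2$ is optimal. In comparison, FedNPG-ADMM fails once $\Delta\gg\kappa^{-1/2}$, and randomized BFGS with the usual enlarging correction diverges at $\Delta\approx1/(2d)$.

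## 1 Introduction

Natural policy gradient methods precondition the policy gradient by the inverse Fisher matrix [2, 3]. In federated reinforcement learning this matrix is an average over agents, and uploading it costs $\mathcal O(d^2)$ numbers per agent. Lan et al. [1] avoid this cost with FedNPG-ADMM. Following FedNew [4], their method takes one warm-started ADMM step on the linear system after each policy update. Sketching can shorten the messages further [20].

One solver step per update suffices only if the system changes slowly. The analysis in [1] ensures this with a step size that shrinks with the smallest Fisher eigenvalue. Lan et al. also stress that they approximate the direction, whereas methods such as FedNL [5] approximate the matrix. Their design leads to the following question:

***With one vector exchange per policy update, how fast can the Fisher matrix move before the natural gradient is lost, and should the server follow the direction or the matrix?***

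Earlier work gives two partial answers. Accelerated first-order methods follow a drifting minimizer with a lag of order $\sqrt\kappa$ steps, which is optimal in sufficiently high dimension [6]. Randomized and greedy quasi-Newton methods [7, 8, 9] contract their matrix error by at best $1-1/d$ per product in the existing analyses. These results tolerate drift of order $\kappa^{-1/2}$ and $1/d$, respectively.

The lower bounds in [11, 12, 13] concern a fixed matrix. Dynamic estimation from products has been studied for quantities such as the trace [14], while inverse maintenance [15] assumes explicit access to the changes. We know of no earlier result that keeps a preconditioner from one product per step when the matrix can change by a large factor within $d$ steps.

Our contributions are as follows.

1. We give a deflated BFGS update whose preconditioner stays bounded at every drift rate, against an adaptive environment. Its condition number is optimal to leading order in the exponent.
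2. We find the minimax tracking error up to logarithmic factors. At $\Delta=a\ln d/d$ with $0<a<1$, it is $d^{a-1+o(1)}$ without any Fisher non-degeneracy assumption.
3. We show that the critical drift is $\Theta(\max\{\kappa^{-1/2},\ln d/d\})$, and that it is exactly $(1+o(1))\ln d/d$ when $\kappa=\infty$.

## 2 Background

**Federated NPG:** At update $t$, agent $i\le N$ holds a Fisher matrix $H_{i,t}\succeq0$ and a gradient $g_{i,t}$. Their averages are $H_t\succ0$ and $g_t$, and the NPG direction is $w_t=H_t^{-1}g_t$. We write $\|x\|_H^2=x^\top Hx$ and measure an estimate $y$ by $\|y-w_t\|_{H_t}$. If this error is $\epsilon<\|w_t\|_{H_t}$, the trust-region step along $y$ retains a fraction at least $(1-\epsilon^2/\|w_t\|_{H_t}^2)^{1/2}$ of the best linearized gain.

**Fisher drift:** For a log-linear policy with features $\phi$ and average state-action visitation measure $\nu$,
$$x^\top Hx=\min_{b(\cdot)}\ \mathbb E_\nu\big[(x^\top\phi(s,a)-b(s))^2\big].$$
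An update that changes $\nu$ pointwise by a factor in $[e^{-\Delta},e^{\Delta}]$ therefore changes $H$ by at most the same factor in the Loewner order. This notion of drift is invariant under linear reparameterization.

**One-product protocols:** The environment chooses $(H_t,g_t)$ after seeing all earlier queries and outputs. The server sees $g_t$, broadcasts a possibly random vector $v_t$, receives $H_tv_t$, and outputs $y_t$. Each agent uploads $g_{i,t}$ and $H_{i,t}v_t$, so the uplink is $2d$ numbers, as in FedNPG-ADMM.

**Bottleneck of one-step ADMM:** With penalty $\rho>0$, FedNPG-ADMM iterates
$$\lambda_i\leftarrow\lambda_i+\rho(y_i-y),\qquad y_i\leftarrow(H_{i,t}+\rho I)^{-1}(g_{i,t}-\lambda_i+\rho y),\qquad y\leftarrow\tfrac1N\textstyle\sum_i y_i.\tag{1}$$
Although each agent solves a linear system, the method is limited by the condition number.

**Proposition 2.1.** *Let $\kappa\ge1$ and $0<\Delta\le1$. There is an instance with $N=d=2$, a constant $H$ of condition number $\kappa$, and gradients satisfying $\|g_t\|_{H^{-1}}\le1$ and $\|g_t-g_{t-1}\|_{H^{-1}}\le\Delta$, with $g_0=0$, such that the following holds. For every $\rho>0$, iteration (1) started at zero has squared error at least $1-4/(\Delta\sqrt\kappa)$ at some step.*

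The proof is in Appendix C.

## 3 FedNPG via Deflated BFGS

The server keeps a lower estimate $A_t\preceq H_t$. Most steps improve this estimate. Every $q$-th step instead advances Nesterov's method, preconditioned by a frozen copy of it.

**Algorithm 1: FedNPG with deflated BFGS**

*Input:* drift bound $\Delta$, matrix $A_0=H_0$, period $q$, block length $\ell$, condition bound $\chi$. Set $\alpha=\chi^{-1/2}$, $B=A_0/2$ and $x=z=y=0$. For $t=1,2,\dots$:

1. Deflate: $\tilde A\leftarrow e^{-\Delta}A_{t-1}$.
2. If $q\nmid t$, draw $v\sim\mathcal N(0,\tilde A^{-1})$. Otherwise set $v\leftarrow(x+\alpha z)/(1+\alpha)$.
3. Broadcast $v$, and average the uploads to obtain $g_t$ and $u=H_tv$.
4. If $q\nmid t$ (a *probe*), set
$$A_t\leftarrow\tilde A-\frac{\tilde Avv^\top\tilde A}{v^\top\tilde Av}+\frac{uu^\top}{v^\top u}.$$
5. Otherwise set $A_t\leftarrow\tilde A$, $p\leftarrow B^{-1}(u-g_t)$, $x\leftarrow v-\alpha^2p$ and $z\leftarrow(1-\alpha)z+\alpha(v-p)$.
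6. If $\ell q\mid t$, set $y\leftarrow x$, and then reset $x=z=0$ and $B=A_t/2$.
7. Output $y_t=y$.

**Remark:** Drawing BFGS directions scaled by the current estimate is due to [7, 9]. The corrections in [8, 9] *enlarge* the estimate so that it stays above the true matrix. That choice cannot survive persistent drift: with $e^{\Delta}$ in line 1, the condition number can diverge as soon as $\Delta>1/(2(d-3))$ (Appendix C). Deflation exploits the fact, observed by Powell [10], that BFGS repairs underestimates much faster than overestimates.

## 4 Tracking Analysis

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Assumption 4.1.** Let $\Delta\in(0,1]$ and $\kappa\in[1,\infty]$. The process starts at $H_0=I$ and $g_0=0$, and for all $t\ge1$:

1. $e^{-\Delta}H_{t-1}\preceq H_t\preceq e^{\Delta}H_{t-1}$.
2. $\|g_t\|_{H_t^{-1}}\le1$ and $\|g_t-g_{t-1}\|_{H_t^{-1}}\le\Delta$.
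3. $\kappa^{-1/2}I\preceq H_t\preceq\kappa^{1/2}I$, a condition that is dropped when $\kappa=\infty$.

The minimax tracking error is
$$\mathcal E(d,\Delta,\kappa)=\inf_{\text{protocols}}\ \sup_{\text{environments}}\ \sup_t\ \mathbb E\min\{1,\|y_t-w_t\|_{H_t}\}.$$
It is nondecreasing in $\Delta$ and $\kappa$. The value $1$ means that nothing beats the output $y_t=0$.

**Theorem 4.2 (preconditioning).** *Let $\kappa=\infty$.*

*(a) Let $0<\eta\le1$. Run the updates of $A_t$ on a fixed schedule in which every $T$ consecutive steps contain at least $(1+\eta)d$ probes. Then $A_t\preceq H_t$ always. For each $t$, with probability at least $1-Ce^{-c\eta^2d}$,*
$$H_t\preceq C\eta^{-2}(\ln2d)^2e^{2\Delta T}A_t.$$

*(b) Let $2/d\le\Delta\le c$. For every one-product protocol that outputs matrices $A_t\succ0$, there are a non-adaptive environment and a time $t$ such that, with probability at least $1/2$,*
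$$\operatorname{cond}(A_t^{-1}H_t)\ge c\,e^{2\Delta d}/(\Delta d)^4.$$

If every step is a probe, we may take $T=\lceil(1+\eta)d\rceil$. For $\ln\ln d\ll\Delta d\le cd$, the best attainable logarithm of the condition number is therefore $(2+o(1))\Delta d$.

**Theorem 4.3 (tracking error).** *Let $\tau_\star=\min\{\sqrt\kappa,e^{\Delta d}\}$. If $d\ge C$ and $\tau_\star\ge C\ln^2d$, then*
$$\frac{c}{\ln^3d}\min\{1,\Delta\tau_\star\}\ \le\ \mathcal E(d,\Delta,\kappa)\ \le\ C\ln^4d\,\min\{1,\Delta\tau_\star\}.$$

**Theorem 4.4 (critical drift).**

*(a) Fix $\eta\in(0,1)$ and let $d\to\infty$. If $\Delta\le(1-\eta)\ln d/d$, then $\mathcal E(d,\Delta,\infty)\to0$. If $\Delta\ge(1+\eta)\ln d/d$, then $\mathcal E(d,\Delta,\infty)\to1$, even against non-adaptive environments.*

*(b) Fix a sufficiently small $\epsilon>0$. For all large $d$ and $\kappa$, the supremum of the $\Delta$ with $\mathcal E(d,\Delta,\kappa)\le\epsilon$ is $\Theta_\epsilon(\max\{\kappa^{-1/2},\ln d/d\})$.*

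**Proof sketch.** A probe compresses the preconditioned inverse matrix to a uniformly random hyperplane and resets the remaining eigenvalue to $1$. Slightly more than $d$ probes therefore erase any earlier underestimate, however severe. During that time, drift and deflation cost a factor of about $e^{2\Delta d}$. An accelerated solver then lags by about $e^{\Delta d}$ steps, which gives error $\Delta e^{\Delta d}$. For the lower bounds, the environment deforms the identity toward a Wishart matrix and changes the gradient before the server has made $d$ queries. Appendices A and B contain the full proofs.

**Table 1: Drift that each approach can tolerate.**

| Method | Uplink per update | Drift |
|---|---|---|
| FedNPG | $\mathcal O(d^2)$ | any |
| FedNPG-ADMM [1] | $2d$ | $\mathcal O(\kappa^{-1/2})$ |
| Accelerated tracking [6] | $\mathcal O(d)$ | $\Theta(\kappa^{-1/2})$ |
| Random BFGS, enlarging correction [9] | $2d$ | diverges beyond $\approx1/(2d)$ |
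| Algorithm 1 | $2d$ | $(1-o(1))\ln d/d$, for every $\kappa$ |
| Best one-product protocol | $2d$ | $\Theta(\max\{\kappa^{-1/2},\ln d/d\})$ |

## 5 Conclusion & Discussion

Following the direction alone is order-optimal when $\sqrt\kappa\lesssim d/\ln d$. Beyond that point, the server should spend almost all of its products on learning the matrix. It can then keep up even though the Fisher matrix changes by a polynomial factor in the time needed to read it once.

**Limitations:** (1) Products and gradients are exact, and we report no experiments. (2) Algorithm 1 needs $\mathcal O(d^2)$ memory at the server. (3) The lower bounds concern Fisher–vector products and worst-case paths. They do not cover arbitrary local computation, and we do not claim that a single Markov decision process generates these paths. The lower bounds in Theorems 4.3 and 4.4(b) use an adaptive environment.

## A Proofs of the Upper Bounds

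We use the following fact [18]. For $m\ge d$, all singular values of a $d\times m$ standard Gaussian matrix lie in $[\sqrt m-\sqrt d-s,\ \sqrt m+\sqrt d+s]$ with probability at least $1-2e^{-s^2/2}$.

**Lemma A.1.** *At a probe, put $M=\tilde A^{1/2}H_t^{-1}\tilde A^{1/2}$, $\xi=\tilde A^{1/2}v/\|\tilde A^{1/2}v\|$ and $\Pi=I-\xi\xi^\top$. Then $\xi$ is uniform on the sphere given the past and $H_t$. Moreover, $H_t^{-1}A_t$ has the same spectrum as $\Pi M\Pi+\xi\xi^\top$.*

*Proof.* Uniformity follows from line 2. Change coordinates so that $\tilde A=I$ and $H_t=M^{-1}$. With $\zeta=M^{-1/2}\xi/\|M^{-1/2}\xi\|$, line 4 gives
$$M^{1/2}A_tM^{1/2}=M^{1/2}\Pi M^{1/2}+\zeta\zeta^\top.$$
The first term annihilates $\zeta$ and has the same spectrum as $\Pi M\Pi$. ∎

### Proof of Theorem 4.2(a)

By the min-max principle, passing from $H_{t-1}^{-1}A_{t-1}$ to $H_t^{-1}\tilde A$ multiplies each ordered eigenvalue by a number in $[e^{-2\Delta},1]$. Together with Lemma A.1, this shows that $0\prec A_t\preceq H_t$.

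*Removing the environment.* Define a reference process with $Y_0=I$. At an ordinary step, let $Y_t=e^{-2\Delta}Y_{t-1}$. At a probe, let
$$Y_t=e^{-2\Delta}\Pi'_tY_{t-1}\Pi'_t+\xi'_t\xi_t'^\top,\qquad \Pi'_t=I-\xi_t'\xi_t'^\top.$$
We choose the $\xi'_t$ inductively so that the ordered eigenvalues of $H_t^{-1}A_t$ dominate those of $Y_t$.

If domination holds at time $t-1$, there is an orthogonal matrix $O_t$, determined by the past and $H_t$, with $O_tMO_t^\top\succeq e^{-2\Delta}Y_{t-1}$. Take $\xi'_t=O_t\xi$. Lemma A.1 shows that domination persists. Each $\xi'_t$ is uniform given the past, so these vectors are independent and uniform whatever the environment does.

*Bounding the reference process.* We always have $Y_t\succeq e^{-2\Delta t}I$, which settles $t\le T$. For $t>T$, let $m=\lceil(1+\eta)d\rceil$. Relabel the last $m$ probe vectors as $\xi_1,\dots,\xi_m$, with projections $\Pi_1,\dots,\Pi_m$. Unrolling the recursion gives, for every unit vector $x$,
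$$x^\top Y_tx\ge e^{-2\Delta T}\sum_{j=1}^m b_j^2,\qquad b_j=\xi_j^\top\Pi_{j+1}\cdots\Pi_mx.$$
Since $\Pi_{j+1}\cdots\Pi_mx=x-\sum_{l>j}b_l\xi_l$, we have $\Xi^\top x=Ub$. Here $\Xi=[\xi_1,\dots,\xi_m]$, and $U$ is the upper triangle of $\Xi^\top\Xi$, including the diagonal. This triangular form is familiar from the analysis of Kaczmarz's method [16].

Split the triangle dyadically into the diagonal and $\lceil\log_2m\rceil$ layers. Each layer consists of submatrices of $\Xi^\top\Xi$ that use disjoint rows and disjoint columns. Hence $\|U\|\le(1+\lceil\log_2m\rceil)\|\Xi\|^2$.

Realize $\Xi$ by normalizing the columns of a Gaussian matrix. With probability at least $1-Ce^{-c\eta^2d}$, the column norms lie in $[\sqrt d/2,2\sqrt d]$ and the singular values lie in $[\eta\sqrt d/5,4\sqrt d]$. Then $\|\Xi^\top x\|\ge\eta/10$ for all unit $x$, and $\|\Xi\|\le8$. It follows that $\|b\|^2\ge c\eta^2/(\ln2d)^2$ for all unit $x$. ∎

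**Lemma A.2.** *Consider a solver block on $[t_0,t_0+\ell q]$, with $\Delta\ell q\le1/2$ and $B\preceq H_t\preceq\chi B$ throughout. Its final iterate satisfies*
$$\|x-w_t\|_{H_t}\le C\big(e^{-\ell/(2\sqrt\chi)}+\Delta\ell q\big)\qquad\text{for }t_0+\ell q\le t\le t_0+2\ell q.$$

*Proof.* Let $G=H_t^{-1/2}H_{t-1}^{1/2}$. Its singular values lie in $[e^{-\Delta/2},e^{\Delta/2}]$, so
$$\|H_t^{-1/2}(H_{t-1}-H_t)H_{t-1}^{-1/2}\|=\|G-G^{-\top}\|\le2\Delta.$$
We also have $H_t(w_t-w_{t-1})=g_t-g_{t-1}+(H_{t-1}-H_t)w_{t-1}$. Therefore
$$\|w_t-w_{t-1}\|_{H_t}\le3\Delta.\tag{2}$$

Put $\Phi^2=\|x-w_t\|_{H_t}^2+\|z-w_t\|_B^2$. Initially $\Phi\le\sqrt2$. By (2), advancing the time increases $\Phi$ to at most $e^{\Delta/2}\Phi+5\Delta$.

A solver step is Nesterov's step, in the norm $\|\cdot\|_B$, for the $1$-strongly convex and $\chi$-smooth function $\frac12\|\cdot-w_t\|_{H_t}^2$. The standard potential inequality for this step [17] says that the new value of $\Phi^2$ is at most $1-\alpha$ times the old one. Iterate these two bounds over the block, and use (2) for the following $\ell q$ steps. ∎

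### Upper bounds in Theorems 4.3 and 4.4

During the first block the output is $0$, and its error is at most $C\Delta\ell q$ by (2). Afterwards, each output depends only on the last completed block.

First run only the solver, with $B=\kappa^{-1/2}I$, $\chi=\kappa$, $q=1$ and $\ell=\lceil2\sqrt\kappa\ln(1/(\Delta\sqrt\kappa))\rceil$. For $\Delta\sqrt\kappa\le c$, Lemma A.2 gives
$$\mathcal E\le C\Delta\sqrt\kappa\,\ln\big(1/(\Delta\sqrt\kappa)\big).\tag{3}$$

Next let $d$ be large and $1/d\le\Delta\le\ln d/d$. Run Algorithm 1 with $q=\lceil\ln d\rceil$. Theorem 4.2(a) applies with $\eta=1/\ln d$ and $T=\lceil(1+4/\ln d)d\rceil$. At the start of any given block, with probability at least $1-C/d$,
$$A_t\preceq H_t\preceq\chi_0A_t,\qquad\chi_0=Ce^{2\Delta d}\ln^4d.$$
Take $\chi=4\chi_0$ and $\ell=\lceil2\sqrt\chi\ln d\rceil$. If $\Delta\ell q\le1/2$, then $B\preceq H_t\preceq\chi B$ throughout the block, and Lemma A.2 gives
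$$\mathcal E\le C\Delta e^{\Delta d}\ln^4d.\tag{4}$$
If $\Delta\ell q>1/2$, then (4) follows from $\mathcal E\le1$.

The hypothesis of Theorem 4.3 implies $\Delta\ge1/d$, and then $\Delta e^{\Delta d}<1$ forces $\Delta<\ln d/d$. Thus (3), (4), the bound $\mathcal E\le1$ and monotonicity in $\Delta$ prove all the stated upper bounds. ∎

## B Proofs of the Lower Bounds

**The hard path.** Let $X$ be a $d\times n$ standard Gaussian matrix with $n\le d$. Put $W=XX^\top$ and $\bar W=W/(5d)$. With probability $1-Ce^{-cd}$, we have $\bar W\preceq I$. Given $T$ and $1\le\tau\le\min\{e^{\Delta T},\sqrt\kappa\}$, define
$$H_t=\tau^{-t/T}(I-\bar W)+\tau^{t/T}\bar W\quad(0\le t\le T),\qquad H_t=H:=H_T\quad(t>T).$$
When $\bar W\preceq I$, this path satisfies parts 1 and 3 of Assumption 4.1, and
$$\tau\bar W\preceq H\preceq\tau\bar W+\tau^{-1}I.\tag{5}$$
The gradient is zero until time $T$.

We compute probabilities for the process as written. On the exceptional events where it would violate Assumption 4.1, the environment stays constant instead. We exclude those events from our success probabilities.

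We give the server $Wv$ for each query $v$, which determines $H_tv$. We orthonormalize the queries, substituting a new direction whenever a query is redundant. Let $V=V_j$ contain the first $j$ of them, and write $V^\perp$ for the orthogonal complement of their span. Define
$$L_j=I-V(V^\top WV)^{-1}V^\top W,\qquad S_j=L_j^\top WL_j,\qquad a_j(g)=g^\top V(V^\top WV)^{-1}V^\top g.$$
The matrix $L_j$ is known to the server. The Schur complement $S_j\preceq W$ is supported on $V^\perp$.

If we count the output $y$ as the last query, it lies in the span of $V$. Minimizing over that span and using (5) gives
$$\|y-H^{-1}g\|_H^2\ge g^\top H^{-1}g-(5d/\tau)\,a_j(g).\tag{6}$$

The first assertion of the next lemma is the Wishart argument of Braverman et al. [11].

**Lemma B.1.** *Given the first $j$ queries and replies, $S_j$ is a standard Wishart matrix on $V_j^\perp$ with $n-j$ degrees of freedom. Suppose that $i\le j\le n-2$ and that $g$ is known after $i$ queries. Conditionally on that history,*
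$$\mathbb E\|L_j^\top g\|^2\le\Gamma_{i,j}\|L_i^\top g\|^2,\qquad\mathbb E[a_j(g)-a_i(g)]\le\frac{(j-i)\Gamma_{i,j}}{n-j-1}\|L_i^\top g\|^2,$$
*where $\Gamma_{i,j}=\prod_{l=i}^{j-1}\frac{d-l-1}{n-l-2}$.*

*Proof.* Assume the first assertion after $l$ queries. The next unit query $v$ reveals only $S_lv$, since $(W-S_l)v$ is already known. By the Bartlett decomposition, $S_lv=\beta^2v+\beta z$. Here $\beta^2$ is chi-squared with $n-l$ degrees of freedom, $z$ is standard Gaussian on $V_{l+1}^\perp$, and $S_{l+1}$ is Wishart. The three are independent, which proves the first assertion by induction.

Put $h=L_l^\top g$ and $s=v^\top h$. One step of Gaussian elimination gives
$$L_{l+1}^\top g=h-sv-(s/\beta)z,\qquad a_{l+1}(g)=a_l(g)+s^2/\beta^2.$$
Since $\mathbb E\beta^{-2}=1/(n-l-2)$,
$$\mathbb E\|L_{l+1}^\top g\|^2=\|h\|^2+s^2\Big(\frac{d-l-1}{n-l-2}-1\Big).$$
Use $s^2\le\|h\|^2$ and iterate. ∎

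Summing over the coordinate vectors $g$ gives
$$\mathbb E\|L_j\|_{\rm F}^2\le d\,\Gamma_{0,j}.\tag{7}$$

### Proof of Theorem 4.2(b)

Take $n=d-1$, $m=\lceil1/\Delta\rceil$, $T=d-m$ and $\tau=e^{\Delta T}\ge e^{\Delta d-2}$. For a positive definite $A$, define $A/V$ on $V^\perp$ by
$$y^\top(A/V)y=\min_x\|y+Vx\|_A^2.$$
Suppose that $\alpha_1A_T\preceq H\preceq\alpha_2A_T$. The same inequalities then hold between $G=A_T/V$ and $H/V$.

Let $y\in V^\perp$ be a unit null vector of $S_T$, with a random sign. By Lemma B.1 it is uniform and independent of the history. With probability at least $0.9$, we have $y^\top Gy\ge c\operatorname{tr}G/m$. This follows from the Gaussian small-ball bound $\Pr(\xi^\top G\xi\le s\operatorname{tr}G)\le\sqrt{es}$.

Since $\Gamma_{0,T}\le4(d/m)^2$, inequality (7) gives $\|L_Ty\|^2\le C(d/m)^3$ with probability at least $0.9$. The vector $L_Ty$ is in the kernel of $W$, so (5) yields
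$$c\,\alpha_1\operatorname{tr}G/m\le y^\top(H/V)y\le C\tau^{-1}(d/m)^3.$$
Finally, $\operatorname{tr}S_T\ge cm^2$ with probability at least $0.9$. Hence
$$\alpha_2\operatorname{tr}G\ge\operatorname{tr}(H/V)\ge\tau\operatorname{tr}S_T/(5d)\ge c\tau m^2/d.$$
Together, these give $\alpha_2/\alpha_1\ge c\tau^2(m/d)^4$ with probability at least $1/2$. ∎

**Lemma B.2.** *Let $m<d$ be a positive integer and put $\theta=m/d$. If $C/\theta^2\le\tau\le\min\{\sqrt\kappa,e^{\Delta(d-m)},d/10\}$, then*
$$\mathcal E(d,\Delta,\kappa)\ge c\,\theta\min\{1,\theta^2\Delta\tau\}.$$

*Proof.* Take $n=d$ and $T=d-m$. After $T$ queries, the environment draws a uniform unit vector $f\in V_T^\perp$. Write $S=S_T$, $L=L_T$ and $b=\lceil d/\tau\rceil$, so that $10\le b\le m/2$. We first show that, with probability at least $0.8$,
$$c_1\theta\le f^\top H^{-1}f\le C_1/\theta.\tag{8}$$

*Lower estimate.* Add $b$ independent Gaussian columns to a Gaussian factor of $S$, obtaining a Wishart matrix $\Sigma\succeq S$ on $V_T^\perp$. Put $y=\Sigma^{-1}f$. Standard inverse Wishart identities [19] say that $1/(f^\top y)$ is chi-squared with $b+1$ degrees of freedom, and that
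$$\mathbb E\|y\|^2=\frac{m+b-1}{b(b-1)(b-3)}.$$
The conditional law of $y$ is rotation invariant, and $\Gamma_{0,T}\le2/\theta$. Thus (7) gives $\mathbb E\|Ly\|^2\le Cd/(\theta b^3)$.

Use $Ly$ as a test vector. We have $f^\top Ly=f^\top y$ and $(Ly)^\top WLy=y^\top Sy\le f^\top y$. By (5),
$$f^\top H^{-1}f\ge\frac{(f^\top y)^2}{\tau f^\top y/(5d)+\|Ly\|^2/\tau}.$$
By Markov's inequality, with probability at least $0.95$ we have both $f^\top y\ge c/b$ and $\|Ly\|^2\le Cd/(\theta b^3)$. The right side is then at least $c_1\theta$.

*Upper estimate.* Remove $b$ columns from a Gaussian factor of $S$, obtaining $S^-\preceq S\preceq W$. Let $P$ project onto its $b$-dimensional kernel in $V_T^\perp$. Since $H\succeq\frac12(\tau\bar W+\tau^{-1}I)$,
$$f^\top H^{-1}f\le2\tau\|Pf\|^2+(10d/\tau)f^\top(S^-)^+f,$$
where $+$ denotes the pseudoinverse. The expectation of the right side is at most $2\tau b/m+10d/(\tau(b-1))\le C/\theta$. Markov's inequality completes the proof of (8).

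*Changing the gradient.* Let $k=\lfloor c_2\theta^2\tau\rfloor$ for a small constant $c_2$. The hypotheses ensure that $k\ge1$ and $k+1\le m/4$. Over the next $k$ steps, move the gradient linearly from $0$ to $\sigma f$, where
$$\sigma=\min\{1,k\Delta\}\sqrt{\theta/C_1}.$$
This is admissible on the event (8).

Because $f\in V_T^\perp$, we have $a_T(f)=0$ and $L^\top f=f$. Lemma B.1 gives $\mathbb E\,a_{T+k+1}(f)\le4(k+1)/m$. For small enough $c_2$, it follows that $(5d/\tau)a_{T+k+1}(f)\le c_1\theta/2$ with probability at least $0.9$. By (6), the squared error at time $T+k$ is at least $\sigma^2c_1\theta/2$ with probability at least $1/2$. ∎

### Lower bound in Theorem 4.3

Take $m=\lfloor d/\ln d\rfloor$ and the largest $\tau$ allowed in Lemma B.2. Since $e^{\Delta(d-m)}\ge\min\{e^{\Delta d},d\}/e$, we have $\tau\ge\min\{\tau_\star,d\}/10$. The hypothesis of the theorem makes the lemma applicable. It also gives $\Delta d\ge1$, so $\Delta\tau\ge\min\{1,\Delta\tau_\star\}/10$. The lemma now gives the claim. ∎

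### Lower bounds in Theorem 4.4

For (b), suppose that $\Delta\ge\max\{\kappa^{-1/2},3\ln d/d\}$. Lemma B.2 with $m=\lceil d/2\rceil$ and $\tau=\min\{\sqrt\kappa,d/10\}$ gives $\mathcal E\ge c$.

For (a), monotonicity lets us take $\Delta=(1+\eta)\ln d/d$. Set
$$r=\lceil\ln\ln d\rceil,\quad n=d-r,\quad\tau=d^{1+\eta/2},\quad T=\lceil\ln\tau/\Delta\rceil,\quad k=\lceil1/\Delta\rceil.$$
For large $d$, we have $j:=T+k+1\le(1-\theta)d$ with a constant $\theta=\theta(\eta)>0$. Hence $\Gamma_{0,j}\le e^{2(r+1)/\theta}=d^{o(1)}$. For a fixed unit vector $f$, Lemma B.1 gives $\mathbb E\,a_j(f)\le d^{o(1)}$.

The kernel of $W$ is a uniform $r$-dimensional subspace, and $r\to\infty$. It therefore contributes $(1+o(1))\tau r/d$ to $f^\top H^{-1}f$, in probability. The remaining contribution is at most $(5d/\tau)f^\top W^+f$, and $\mathbb E f^\top W^+f=n/(d(r-1))\le1$.

Since $\tau^2=d^{2+\eta}$, both this remainder and $(5d/\tau)a_j(f)$ are $o(\tau r/d)$ in probability. Fix $\zeta\in(0,1)$. After time $T$, move the gradient linearly over $k$ steps to $(1-\zeta)\sqrt{d/(\tau r)}\,f$. This environment is non-adaptive, and it is admissible with probability tending to one. By (6), the final error is at least $1-\zeta-o(1)$ in probability. Let $\zeta\to0$. ∎

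## C The Two Baselines

**Proof of Proposition 2.1.** Choose $\varphi$ with $\cot^2\varphi=\kappa$, and let $u_\pm=(\cos\varphi,\pm\sin\varphi)$. The two agents hold $u_\pm u_\pm^\top$ and $\pm(t/k)u_\pm$ at time $t\le k=\lceil1/\Delta\rceil$. Then $H=\operatorname{diag}(\cos^2\varphi,\sin^2\varphi)$, $g_k=(0,\sin\varphi)$ and $\|g_k\|_{H^{-1}}=1$.

Let $s_i=y-\lambda_i/\rho$, evaluated after the dual update. Since the duals sum to zero, $y$ is the average of the $s_i$. Let $P$ be the averaging projection on stacked vectors, and let $J$ be block diagonal with blocks $\rho(H_{i,t}+\rho I)^{-1}$. Iteration (1) takes the Douglas–Rachford form
$$s^+=\tfrac12\big(I+(2P-I)(2J-I)\big)s+(2P-I)h,\qquad h_i=(H_{i,t}+\rho I)^{-1}g_{i,t}.$$
The linear part is nonexpansive, and $\|h_i\|\le1$. So $\|y\|\le k$ after $k$ steps, and
$$\|y-w_k\|_H^2\ge1-2g_k^\top y\ge1-2k\sin\varphi\ge1-4/(\Delta\sqrt\kappa).\qquad∎$$

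**Divergence of the enlarging correction.** Let $d>3$ and $H_t=e^{-\Delta t}I$. Probe at every step, using $\tilde A=e^{\Delta}A_{t-1}$. By Lemma A.1 and the rotation argument in Appendix A, the spectrum of $H_t^{-1}A_t$ evolves as that of
$$Y_t=e^{2\Delta}\Pi_tY_{t-1}\Pi_t+\xi_t\xi_t^\top,\qquad Y_0=I,$$
with independent uniform $\xi_t$. Thus $1$ is always an eigenvalue. For a fixed unit vector $x$, the largest eigenvalue is at least $e^{2\Delta t}\|\Pi_t\cdots\Pi_1x\|^2$.

This squared norm is a product of independent copies of $1-\omega^2$, where $\omega$ is one coordinate of a uniform unit vector. Moreover,
$$\mathbb E\ln(1-\omega^2)\ge-\mathbb E\frac{\omega^2}{1-\omega^2}=-\frac1{d-3}.$$
By the law of large numbers, the condition number tends to infinity almost surely whenever $\Delta>1/(2(d-3))$. ∎
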